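# Lyapunov Adaptive Control of a Benchmark Hyperbolic PDE without Parameter Bounds: A Sharp Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov adaptive controllers for PDEs with an unknown functional coefficient rely on three devices: a known bound on the coefficient, enforced by projection; a small adaptation gain; and a Lyapunov functional that is only logarithmic in the state. The tuning functions design for ODEs needs none of them. This raises the question of whether they are imposed by the PDE or by the method of proof.

We answer it for the transport PDE with recirculation under full-state feedback. We consider functionals of the standard form $V_a+\|\beta-\hat\beta\|^2/(2\gamma)$, where $V_a\ge0$ does not depend on the unknown coefficient $\beta$. For each $c<1/(8\ln2)$ we construct a design that is globally stable and regulates the state $u$ for every $\beta\in L^2$. It uses no bound, no projection and no controller state other than $\hat\beta$, and it satisfies $\gamma V_a\ge c\ln\ln\|u\|$ for large $\|u\|$. We then prove that no design valid for all $\beta$, of any dynamic order, achieves $c>1/(8\ln2)$. The same threshold governs the trajectories of all deterministic causal controllers when $\beta$ drifts as a martingale. If a large bound $B$ on $\|\beta\|_\infty$ is known and enforced on the estimate, the guaranteed growth of $V_a$ is at most logarithmic. The largest adaptation gain compatible with growth $\ln\|u\|$ is then $e^{-2B+O(\ln B)}$.

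## 1 Introduction

Lamarque, Bhan, Shi and Krstic [1] combined online estimation with an offline-learned gain operator for a transport PDE with unknown recirculation. Their Lyapunov design carries three restrictions, whether the kernel is learned or exact. A bound on the coefficient must be known, the adaptation gain must be small in terms of that bound, and the plant state enters the Lyapunov functional through a logarithm. These restrictions serve to dominate the time derivative of the kernel. In this paper we determine what *any* Lyapunov design can achieve on the same plant.

The bound can be removed, and the kernel derivative can be cancelled exactly. The price is a functional that grows like $\ln\ln\|u\|$, and we find the critical constant in front of this term. If the bound is kept and enforced by projection, the other two restrictions are unavoidable.

Both limits have the same cause. A zero-mean change of the coefficient raises the Lyapunov functional, on average, only at second order. The plant responds to that change at first order, with an exponentially large factor, before the control can act.

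**Lyapunov adaptive control of ODEs and PDEs.** For strict-feedback ODEs, the tuning functions method [2], [3] works with any adaptation gain and no parameter bound. For linear plants, its Lyapunov function grows at least as a power of the state. The method was abstracted in [4] into the adaptive control Lyapunov function, and [5] gives a recent alternative based on a dynamic gain.

For boundary control of PDEs, Krstic and Smyshlyaev [6] instead adopted Praly's logarithmic functional [7] with a restricted gain. That approach was extended to functional coefficients in [8] and to delay systems in [9]. Passive, swapping and finite-time identifiers [8], [10], [11], [12] are analyzed in separate steps rather than through one functional.

**Neural operators in the adaptive loop.** The design of [1] was carried over to reaction–diffusion PDEs in [13], with the same three restrictions. The recent extension to nonlinear Volterra plants [14] uses a passive identifier with known bounds and projection. These results are sufficient conditions for particular controllers. We know of no earlier converse that covers all Lyapunov designs for this plant, and of no Lyapunov design for it that works without a bound.

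**Ideas from minimax control and martingale theory.** Evaluating a controller at a worst-case estimate is an idea from minimax adaptive control [15]. Our functional is modeled on Burkholder's concave-function proof of Doob's inequality [16], a method brought into online learning in [17]. Limits on feedback under randomly varying parameters go back to [18], [19]. We use these ideas as tools. What is new is the matching pair of estimates for the PDE.

**Contributions.** Let $c_*=1/(8\ln 2)$.

1. For every $c<c_*$, Theorem 1 gives a well-posed Lyapunov design for all $\beta\in L^2(0,1)$ with $\gamma V_a\ge c\ln\ln\|u\|$ for large $\|u\|$.
2. Theorem 2 shows that no Lyapunov design for all smooth $\beta$ exceeds $c_*$. In particular, the power growth provided by tuning functions has no counterpart for this PDE.
3. Theorem 3 drops the Lyapunov structure. When the coefficient drifts as a martingale, our controllers attain the critical constant up to any tolerance. No deterministic causal controller does better, even if it measures the coefficient.
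4. For large $B$ and estimates confined to $\|\hat\beta\|_\infty\le B$, Theorem 4 shows that the logarithm in [1] cannot be improved. It also shows that the critical gain is $e^{-2B}$ up to a polynomial factor.

**Paper outline.** Section 2 defines Lyapunov designs, and Section 3 collects kernel estimates. Section 4 constructs the functional behind our controller. The main results are stated in Section 5 and proved in Sections 6 and 7. Section 8 treats drifting and bounded coefficients.

**Notation.** We write $H=L^2(0,1)$, with norm $\|\cdot\|$, and $(f*g)(x)=\int_0^xf(x-\xi)g(\xi)\,d\xi$. The letter $C$ denotes absolute constants. A function $f:H\to\mathbb R$ has *curvature at most* $\kappa$ if $f-\frac\kappa2\|\cdot\|^2$ is concave. We also use the norm
$$N(w)=\max_{0\le x_1\le x_2\le1}\Big|\int_{x_1}^{x_2}w(x)\,dx\Big|\le\|w\|.$$
Convolution with $f$ has operator norm at most $\|f\|_{L^1}$ in both $\|\cdot\|$ and $N$.

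| Symbol | Meaning |
|---|---|
| $\beta$ | true coefficient |
| $\hat\beta$ | estimate (controller state) |
| $\vartheta$ | arbitrary frozen coefficient |
| $\vartheta^*$ | shifted estimate, at which the kernel is evaluated |

## 2 Lyapunov Adaptive Designs for a Hyperbolic PDE with Recirculation

The plant is
$$u_t(x,t)=u_x(x,t)+\beta(x)u(0,t),\qquad u(1,t)=U(t),\tag{1}$$
with $\beta\in H$ unknown. For $\vartheta\in H$, the kernel $k=\mathcal K(\vartheta)$ solves $k=-\vartheta+\vartheta*k$. The backstepping transformation and its inverse are [1, Appendix A]
$$T_\vartheta u=u-\mathcal K(\vartheta)*u,\qquad T_\vartheta^{-1}w=w-\vartheta*w.\tag{2}$$

Given $u_0\in H$ and $U\in L^2_{\rm loc}$, define $y\in L^2_{\rm loc}$ by $y=T_\beta u_0$ on $(0,1)$ and
$$y(t+1)=U(t)+\int_0^1\beta(\xi)y(t+1-\xi)\,d\xi.$$
The solution of (1) along characteristics is then given by
$$(T_\beta u(t))(x)=y(t+x).\tag{3}$$
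It belongs to $C([0,\infty);H)$ and has the trace $u(0,t)=y(t)$. For $t+x\ge1$,
$$u(x,t)=U(t+x-1)+\int_x^1\beta(\xi)y(t+x-\xi)\,d\xi.\tag{4}$$

Set
$$Q(u,\vartheta)=\int_0^1e^x\,(T_\vartheta u)^2(x)\,dx,\qquad \nabla_uQ=2T_\vartheta^*(e^xT_\vartheta u).$$
In this notation, the exact-kernel design of [1], with weight $e^x$, is
$$U=(\mathcal K(\hat\beta)*u)(1),\qquad \hat\beta_t={\rm Proj}\Big(\frac{\gamma\,u(0,t)\nabla_uQ}{2(1+Q)},\hat\beta\Big),\qquad V_a=\tfrac12\ln(1+Q).\tag{5}$$
Here $Q=Q(u,\hat\beta)$, and ${\rm Proj}$ is the pointwise projection that keeps $|\hat\beta|\le B$. The next definition retains only the Lyapunov structure of (5).

**Definition 1.** A *Lyapunov design* for a set $\Theta\subset H$, with adaptation gain $\gamma>0$, consists of a set $\mathcal S$ of closed-loop states and maps $u,\hat\beta:\mathcal S\to H$ and $V_a:\mathcal S\to[0,\infty)$. None of these depends on $\beta$, and $u\not\equiv0$. Put
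$$V(\sigma,\beta)=V_a(\sigma)+\frac1{2\gamma}\|\beta-\hat\beta(\sigma)\|^2.\tag{6}$$
For every $\beta\in\Theta$ and $\sigma\in\mathcal S$, we require a trajectory $\sigma(t)\in\mathcal S$, $t\ge0$, with $\sigma(0)=\sigma$ and two properties. Its component $u(\sigma(t))$ solves (1) for some $U\in L^2_{\rm loc}$, and $V(\sigma(t),\beta)\le V(\sigma,\beta)$.

The state may include observers, filters or clocks. The feedback may be discontinuous, and it may be computed by a neural operator.

Multiplying $V$ by a constant changes $\gamma$ but not the closed loop. The meaningful quantity is therefore the product $\gamma V_a$. Its growth in $\|u\|$ determines the bound on the state that $V$ certifies.

## 3 Backstepping Kernel Properties

Define
$$\ell_s(\vartheta)=\int_0^1e^{-sx}|\vartheta(x)|\,dx\quad(s\ge0),\qquad M(\vartheta)=1+\|\mathcal K(\vartheta)\|_{L^1},\qquad r=\sqrt{1+\|\vartheta\|^2}.$$
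The number $M$ bounds $T_\vartheta$ in both $\|\cdot\|$ and $N$.

**Lemma 1** *[Kernel bounds and sensitivity.]*

(a) If $\ell_s(\vartheta)\le1-\eta$ with $0<\eta<1$, then $M\le e^s/\eta$. For every $\vartheta$, $M\le2e^{2r^2}$. If $\|\vartheta\|_\infty\le B$, then $M\le e^B$.

(b) $\|u\|^2\le2r^2Q$. The derivatives of $Q$ with respect to $\vartheta$ along a unit direction satisfy
$$|Q'|\le2\sqrt e\,MQ,\qquad|Q''|\le13M^2Q.$$

(c) The maps $\mathcal K$, $Q$ and $\nabla_uQ$ are Lipschitz on bounded sets.

*Proof.* We have $k=-\sum_{n\ge1}\vartheta^{*n}$ and $\ell_s(f*g)\le\ell_s(f)\ell_s(g)$. Hence $\|k\|_{L^1}\le e^s(1-\eta)/\eta$, which gives the first bound. Since $\ell_s\le\|\vartheta\|/\sqrt{2s}$, the choice $s=2r^2$ gives the second. The third follows from $|k(x)|\le Be^{Bx}$.

The bound on $\|u\|$ follows from (2). For $w=T_\vartheta u$ and a unit direction $h$,
$$w'=T_\vartheta(h*w),\qquad w''=2T_\vartheta(h*w').$$
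Thus $\|w'\|\le M\|w\|$ and $\|w''\|\le2M^2\|w\|$, and (b) follows from $\|w\|^2\le Q\le e\|w\|^2$. The same formulas, together with $k=-T_\vartheta\vartheta$, give (c). ∎

**Lemma 2** *[Energy identity at a frozen coefficient.]* Along any solution of (1), and for any fixed $\vartheta\in H$, the function $Q(u(t),\vartheta)$ is locally absolutely continuous and
$$\dot Q=e\,\big[U-(\mathcal K(\vartheta)*u)(1)\big]^2-y^2-Q+y\,\langle\nabla_uQ,\beta-\vartheta\rangle.\tag{7}$$

*Proof.* First let $y,\beta,\vartheta$ be smooth, and put $w=T_\vartheta u$. From $(k*u)_x=k*u_x+ky$ and $k=-T_\vartheta\vartheta$ we get
$$w_t=w_x+y\,T_\vartheta(\beta-\vartheta),\qquad w(0,t)=y,\qquad w(1,t)=U-(k*u)(1).$$
Integration by parts gives (7). By (3), the time integral of (7) is continuous in $(y,\beta,\vartheta)\in L^2_{\rm loc}\times H\times H$. The general case follows by density. ∎

The next lemma is the obstruction used in all our converse results. It holds for every input, however large.

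**Lemma 3** *[An exponentially small jump doubles the state.]* There is an absolute constant $a_0$ with the following property. Let $a\ge a_0$, and let $\beta^0\in H$ satisfy $\int_0^1\beta^0(x)e^{-ax}dx=1$. Put
$$h(x)=\int_x^1\beta^0(\xi)e^{-a(\xi-x)}d\xi,\qquad\beta^\theta=\beta^0+\theta h,\qquad\delta=30a^2e^{-a}\le\tfrac12.$$
Let $|\theta|\le1$. Let $u$ solve (1) with coefficient $\beta^\theta$ and any input, and let $N_0=N(T_{\beta^\theta}u(0))>0$. Then there are $t\in[0,1]$ and $\delta'\in\{0,\delta\}$ such that
$$N\big(T_{\beta^{\theta\pm\delta'}}u(t)\big)\ge2N_0\quad\text{for both signs.}$$

*Proof.* Write $e_a(x)=e^{ax}$ and $\alpha=a+\theta$. The normalization of $\beta^0$ gives $h=e_a-\beta^0*e_a$. Therefore $T_{\beta^\theta}^{-1}=T_{\beta^0}^{-1}(I-\theta e_a*)$. The Laplace transform then shows that, for $w=T_{\beta^\theta}u$ and $\zeta\in\mathbb R$,
$$T_{\beta^{\theta+\zeta}}u=w+\zeta\,e_{\alpha+\zeta}*w.$$
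With $\psi_\alpha(\xi)=(e^{\alpha(1-\xi)}-1)/\alpha$, integration in $x$ gives
$$\int_0^1T_{\beta^{\theta+\zeta}}u\,dx=\int_0^1w\,dx+\zeta\int_0^1\psi_{\alpha+\zeta}\,w\,dx.\tag{8}$$

If $N(w(t))\ge2N_0$ for some $t\le1$, take $\delta'=0$. Assume from now on that $N(w(t))<2N_0$ on $[0,1]$.

By (3), $w(x,t)=y(t+x)$. Hence $J(t)=\int_0^1\psi_\alpha w\,dx$ satisfies
$$\dot J=-\psi_\alpha(0)y+\alpha J+\int_0^1w\,dx.$$
Integrate this over an interval in $[0,1]$ on which $|\int y\,dt|=N_0$. We obtain
$$\psi_\alpha(0)N_0\le(2+\alpha)\max_{[0,1]}|J|+2N_0.$$
For large $a$, there is thus a time $t\le1$ with $|J(t)|\ge N_0e^\alpha/(2\alpha^2)$. At that time $\delta|J(t)|\ge5N_0$.

Finally, $\psi_\alpha(1)=0$ and $\psi_\alpha'(\xi)=-e^{\alpha(1-\xi)}$. Integration by parts gives, for $\zeta=\pm\delta$ and large $a$,
$$\Big|\zeta\int_0^1(\psi_{\alpha+\zeta}-\psi_\alpha)w\,dx\Big|\le2N_0\,\delta^2e^{a+2}\le N_0.$$
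So the modulus of (8) is at least $5N_0-2N_0-N_0=2N_0$ for both signs. ∎

## 4 A Control Lyapunov Functional of Small Curvature

We call $p$ a *slope* of $f$ at $\vartheta$ in the direction $h$ if
$$f(\vartheta+\zeta h)\le f(\vartheta)+p\zeta+\tfrac12\|h\|^2\zeta^2\quad\text{for all }\zeta\in\mathbb R.$$

**Lemma 4** *[Square-root estimate.]* Let $f\ge m$ on $H$ have curvature at most $1$. Then slopes exist and satisfy $|p|\le\|h\|\sqrt{2(f(\vartheta)-m)}$. Moreover, $\sqrt{2(f-m)}$ is $1$-Lipschitz.

*Proof.* Slopes exist by concavity along lines. Minimizing the defining inequality over $\zeta$ gives the bound on $p$. Inserting that bound at $\zeta=1$ gives
$$2(f(\vartheta+h)-m)\le\Big(\sqrt{2(f(\vartheta)-m)}+\|h\|\Big)^2.\qquad∎$$

Fix $\eta\in(0,\frac14)$ and $\epsilon\in(0,1)$. Put $q=1-3\eta$ and $\lambda=q/(2\ln2)$. Choose two smooth functions:

- a nondecreasing $\omega$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
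- a convex $A_+$, equal to $0$ on $(-\infty,q]$ and to $\ell-(1-2\eta)$ on $[1-\eta,\infty)$.

Let $A_-(\ell)=A_+(\ell)+1-2\eta-\ell$. Then $A_\pm\ge0$, $0\le A_+'\le1$ and $-1\le A_-'\le0$. Also, $A_-$ vanishes on $[1-\eta,\infty)$.

For $Q>0$, define
$$\omega_s(Q)=\omega\big(\epsilon e^{-(2+\eta)s}\ln Q\big),\qquad\rho(Q)=\ln\big(e+\ln(1+1/Q)\big),$$
$$X=\omega\Big(2+\epsilon\ln\frac{5r^2}{\rho(Q)}\Big),\qquad g(\vartheta)=\tfrac12\|\vartheta\|^2-\lambda\int_0^\infty A_+(\ell_s(\vartheta))\,ds,$$
$$G(Q,\vartheta)=X\,g(\vartheta)+\lambda\int_0^\infty\omega_s(Q)A_-(\ell_s(\vartheta))\,ds+\epsilon e^{-5r^2}\frac{Q}{1+Q}.\tag{9}$$
Set $G(0,\vartheta)=0$. Our functional is
$$\mathcal V(u,\vartheta)=(1-\eta)\,G\big(Q(u,\vartheta),\vartheta\big).\tag{10}$$

The integral in (9) lets $Q$ act only at rates $s$ for which the kernel is of size at most $e^s/\eta$. The cutoff $X$ makes $\mathcal V$ vanish at $u=0$. The last term makes $G$ strictly increasing in $Q$.

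**Lemma 5** *[Properties of the functional.]* For each $c\in(0,c_*)$, one can choose $\eta$ and $\epsilon$ so that the following hold.

(a) There is $\phi\in\mathcal K_\infty$, with $\phi(R)=c\ln\ln R$ for large $R$, such that $\mathcal V(u,\vartheta)\ge\phi(\|u\|)$ for all $u,\vartheta\in H$.

(b) For each $u$, the function $\mathcal V(u,\cdot)$ has curvature at most $1-\eta/2$.

(c) $G$ and $G_Q$ are Lipschitz on bounded subsets of $[0,\infty)\times H$, and $G_Q\ge\epsilon e^{-5r^2}(1+Q)^{-2}$.

*Proof.* Let
$$W=\tfrac12\|\vartheta\|^2+\lambda\int_0^\infty\big[\omega_sA_-(\ell_s)-A_+(\ell_s)\big]ds.$$
The sum of the first two terms of (9) equals $W$ when $X=1$, in particular when $Q\ge1$. It equals $Xg$ when $Q\le e$.

*Part A: The constant.* By the Cauchy–Schwarz inequality,
$$\int_0^S\ell_s\,ds\le\|\vartheta\|\Big(\int_0^S\!\!\int_0^S\frac{ds\,ds'}{s+s'}\Big)^{1/2}=\|\vartheta\|\sqrt{2S\ln2}.\tag{11}$$

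Suppose that $\omega_s=1$ for $0\le s<S$, where $S=0$ is allowed. Let $S'$ be the least number $S'\ge S$ with $\ell_{S'}\le q$. The integrand of $W$ is at least $q-\ell_s$ for $s<S'$, and it is nonnegative for $s>S'$.

Put $\zeta=\lambda\sqrt{2S'\ln2}$, so that $\zeta^2=\lambda qS'$. Then (11) yields
$$W\ge\tfrac12\|\vartheta\|^2-\zeta\|\vartheta\|+\zeta^2\ge\max\Big\{\frac{\|\vartheta\|^2}4,\ \frac{q^2S}{4\ln2}\Big\}.\tag{12}$$
The same argument with $\omega_s\equiv0$ gives $\frac14\|\vartheta\|^2\le g\le\frac12\|\vartheta\|^2$.

*Part B: Growth.* Let $\|u\|\ge R>0$. By Lemma 1(b), $Q\ge R^2/(2r^2)$, so $\rho(Q)\le\ln(e+2r^2/R^2)$. Thus $X=1$ when $r$ exceeds a threshold depending on $R$, and $X=1$ for all $r$ when $R\ge1$.

For large $r$, the first term of (9) is therefore bounded away from zero. For bounded $r$, the last term is. Hence $\inf_{\|u\|\ge R,\,\vartheta}\mathcal V>0$.

Now let $R$ be large. If $r^2\ge R/2$, then (12) gives $G\ge(R-2)/8$. Otherwise $Q\ge R$, and (12) applies with $S=\ln(\frac\epsilon2\ln R)/(2+\eta)$. Consequently,
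$$\liminf_{R\to\infty}\frac{\inf_{\|u\|\ge R,\,\vartheta}\mathcal V}{\ln\ln R}\ge\frac{(1-\eta)(1-3\eta)^2}{4(2+\eta)\ln2}.$$
The right side tends to $c_*$ as $\eta\to0$. Fix $\eta$ so that it exceeds $c$. This proves (a), for every $\epsilon$.

*Part C: Curvature.* The case $u=0$ is trivial. Fix $u\ne0$ and restrict $\vartheta$ to a line traversed at unit speed. Primes on composite functions denote distributional derivatives along that line.

The function $\ell=\ell_s$ is convex along the line, with $|\ell'|\le1$. Write $\Omega=\omega_s(Q(u,\vartheta))\in[0,1]$. Since $A_-''=A_+''$,
$$\begin{aligned}(\Omega A_-(\ell)-A_+(\ell))''={}&\Omega''A_-(\ell)+2\Omega'A_-'(\ell)\,\ell'\\&-(1-\Omega)A_+''(\ell)\,\ell'^2+\big(\Omega A_-'(\ell)-A_+'(\ell)\big)\ell''.\end{aligned}$$
The second line is a nonpositive measure. The first line vanishes where $\ell\ge1-\eta$. Elsewhere $M\le e^s/\eta$, and Lemma 1(b) bounds the first line by
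$$C\epsilon e^{-(2+\eta)s}M^2\le C\epsilon\,\eta^{-2}e^{-\eta s}.$$
Integrating in $s$ gives $W''\le1+C\epsilon/\eta^3$.

Next, $g$ has curvature at most $1$, because $A_+\circ\ell_s$ is convex. Lemma 4 gives $|g'|\le\sqrt{2g}\le r$.

The derivatives of $X$ vanish unless $\rho\ge5r^2$, that is, unless $e+\ln(1+1/Q)\ge e^{5r^2}$. On that set, Lemma 1 gives
$$|\rho'|+|\rho''|\le CM^2e^{-5r^2}\le Ce^{-r^2}.$$
Hence $|X'|\le C\epsilon/r$ and $|X''|\le C\epsilon/r^2$. It follows that
$$(Xg)''\le X+2|X'||g'|+|X''|g\le1+C\epsilon.$$

The second derivative of the last term of (9) is at most $C\epsilon(r^2+M^2)e^{-5r^2}\le C\epsilon$. The open sets $\{Q>1\}$ and $\{Q<e\}$ cover the line. Therefore $\mathcal V''\le(1-\eta)(1+C\epsilon/\eta^3)$, and (b) holds for small $\epsilon$.

*Part D: Regularity.* On a bounded set, $X$ and $\omega_s$ vanish for all sufficiently small $Q$, and the integrals extend over a bounded range of $s$. Each $\ell_s$ is $1$-Lipschitz. This gives the Lipschitz claims. The first two terms of (9) are nondecreasing in $Q$, which gives the bound on $G_Q$. ∎

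## 5 The Adaptive Design and Its Optimality

We normalize $\gamma=1$ in the construction. Define
$$V_a(u,\hat\beta)=\max_{\vartheta\in H}\Big\{\mathcal V(u,\vartheta)-\tfrac12\|\vartheta-\hat\beta\|^2\Big\}.\tag{13}$$
By Lemma 5, the objective is continuous and strongly concave. It therefore has a unique maximizer $\vartheta^*(u,\hat\beta)$. With $\mu(u,\vartheta)=(1-\eta)G_Q(Q(u,\vartheta),\vartheta)>0$, the controller is
$$U(t)=\int_0^1\mathcal K(\vartheta^*)(1-x)\,u(x,t)\,dx,\qquad\hat\beta_t=u(0,t)\,\mu(u,\vartheta^*)\,\nabla_uQ(u,\vartheta^*).\tag{14}$$

**Theorem 1** *[Lyapunov design without a bound on the coefficient.]* Let $0<c<c_*=1/(8\ln2)$, and take $\eta,\epsilon,\phi$ from Lemma 5. For all $\beta,u_0,\hat\beta_0\in H$, the closed loop (1), (14) has a unique solution $(u,\hat\beta)\in C([0,\infty);H\times H)$. Moreover:

(i) $V_a$ is Lipschitz on bounded sets, $V_a(0,\hat\beta)=0$, and $V_a(u,\hat\beta)\ge\phi(\|u\|)$, where $\phi(R)=c\ln\ln R$ for large $R$.

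(ii) The functional $V=V_a+\frac12\|\beta-\hat\beta\|^2$ satisfies, for almost every $t$,
$$\dot V=-\mu(u,\vartheta^*)\big[u^2(0,t)+Q(u,\vartheta^*)\big].\tag{15}$$

(iii) The equilibrium $(u,\hat\beta)=(0,\beta)$ is globally stable, with
$$\phi(\|u(t)\|)+\tfrac12\|\beta-\hat\beta(t)\|^2\le V(0).$$
In addition, $\|u(t)\|_\infty\to0$, and $\hat\beta(t)$ converges in $H$.

Relation (15) is an identity. As in the tuning functions design, the motion of the kernel is cancelled rather than dominated. The next theorem shows that the growth in (i) is the best possible.

**Theorem 2** *[No Lyapunov design exceeds the iterated logarithm.]* Every Lyapunov design for $\Theta=C^\infty[0,1]$ has states with arbitrarily large $\|u\|$, and
$$\liminf_{\|u(\sigma)\|\to\infty}\frac{\gamma V_a(\sigma)}{\ln\ln\|u(\sigma)\|}\le\frac1{8\ln2}.\tag{16}$$
Furthermore, for each fixed $\beta\in H$,
$$\liminf_{\|u(\sigma)\|\to\infty}\frac{V(\sigma,\beta)}{\ln\ln\|u(\sigma)\|}<\infty.\tag{17}$$

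Equivalently, if $V_a$ is required to grow at least like $\frac12\ln\ln\|u\|$, the critical adaptation gain is
$$\gamma^*=\frac1{4\ln2}\approx0.361.$$
Statement (17) shows that slower growth at large estimates does not help. For example, it excludes $V_a\ge(1+\|\hat\beta\|)^{-m}\ln(1+\|u\|)$ for every $m$.

## 6 Lyapunov Analysis

*Proof of Theorem 1.*

*Part A: The maximizer.* Since $\mathcal V(0,\cdot)=0$, we have $V_a(0,\hat\beta)=0$. Choosing $\vartheta=\hat\beta$ in (13) gives $V_a\ge\phi(\|u\|)$.

Because $V_a\ge0$, Lemma 4 applied to $\mathcal V/(1-\eta/2)$ gives
$$\|\vartheta^*-\hat\beta\|\le\sqrt{2\mathcal V(u,\vartheta^*)}\le\sqrt{2\mathcal V(u,\hat\beta)}+\sqrt{1-\eta/2}\;\|\vartheta^*-\hat\beta\|.$$
Thus $\vartheta^*$ is bounded on bounded sets.

Let $j_1,j_2$ be the objectives in (13) at two points $(u_i,\hat\beta_i)$ of a bounded set, with maximizers $\vartheta_1,\vartheta_2$. Strong concavity yields
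$$\tfrac\eta2\|\vartheta_1-\vartheta_2\|^2\le(j_1-j_2)(\vartheta_1)-(j_1-j_2)(\vartheta_2).$$
The gradient $\nabla_u\mathcal V=\mu\nabla_uQ$ is Lipschitz on bounded sets. So the right side is at most a constant times
$$\big(\|u_1-u_2\|+\|\hat\beta_1-\hat\beta_2\|\big)\|\vartheta_1-\vartheta_2\|.$$
Hence $\vartheta^*$, $V_a$ and the two feedback maps in (14) are Lipschitz on bounded sets. This proves (i). By the Appendix, a unique solution exists for as long as it stays bounded.

*Part B: Exact cancellation.* Along a solution, let
$$j(t,\vartheta)=\mathcal V(u(t),\vartheta)-\tfrac12\|\vartheta-\hat\beta(t)\|^2.$$
By Lemma 2, for fixed $\vartheta$,
$$j_t=\mu\Big(e\big[U-(\mathcal K(\vartheta)*u)(1)\big]^2-y^2-Q\Big)+y\langle\mu\nabla_uQ,\beta-\vartheta\rangle+\langle\vartheta-\hat\beta,\hat\beta_t\rangle.$$
On compact time intervals and bounded sets of $\vartheta$, this expression is Lipschitz in $\vartheta$. Its Lipschitz constant is a multiple of $1+y^2(t)$, which is integrable.

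We now use the envelope argument (cf. [20]). For $t_1<t_2$, optimality of $\vartheta^*$ gives
$$\int_{t_1}^{t_2}j_t(t,\vartheta^*(t_1))\,dt\le V_a(t_2)-V_a(t_1)\le\int_{t_1}^{t_2}j_t(t,\vartheta^*(t_2))\,dt.$$
Sum these inequalities over a partition and refine it. Since $\vartheta^*(t)$ is continuous, $V_a$ is absolutely continuous and $\dot V_a=j_t(t,\vartheta^*(t))$.

At $\vartheta=\vartheta^*$, the square bracket in $j_t$ vanishes and $y\mu\nabla_uQ=\hat\beta_t$. Therefore
$$\dot V_a=-\mu(y^2+Q)+\langle\hat\beta_t,\beta-\vartheta^*\rangle+\langle\hat\beta_t,\vartheta^*-\hat\beta\rangle=-\mu(y^2+Q)+\langle\hat\beta_t,\beta-\hat\beta\rangle.$$
This is (15).

*Part C: Stability and regulation.* Statements (i) and (ii) give the estimate in (iii), and hence global existence and global stability.

The signals $u$, $\hat\beta$ and $\vartheta^*$ are bounded, so $\mu$ is bounded below by Lemma 5(c). Integrating (15) shows that $y$ and $\|u\|$ belong to $L^2(0,\infty)$. By (3),
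$$\|u(t)\|\le(1+\|\beta\|)\,\|y\|_{L^2(t,t+1)}\to0.$$
Hence $U(t)\to0$, and (4) gives $\|u(t)\|_\infty\to0$.

Finally, $\|\hat\beta_t\|$ is at most a constant times $|y|\,\|u\|$. It is therefore integrable, and $\hat\beta$ converges. ∎

## 7 Converse Lyapunov Analysis

We work with a set $\mathcal S$, a map $u:\mathcal S\to H$ with $u\not\equiv0$, and a function $F:\mathcal S\times H\to[0,\infty)$. Two properties are used.

- **(P1)** Each $F(\sigma,\cdot)$ has curvature at most $1$.
- **(P2)** at $\beta$: from each $\sigma$ there starts a trajectory $\sigma(t)$ whose plant component solves (1) with coefficient $\beta$, and which satisfies $F(\sigma(t),\beta)\le F(\sigma,\beta)$.

For a Lyapunov design, $F=\gamma V$ satisfies (P1), and it satisfies (P2) at every $\beta\in\Theta$.

**Lemma 6** *[Large growth at small cost.]* Let $\beta^0,h,\delta$ be as in Lemma 3. Assume (P1), and assume (P2) at $\beta^\theta$ for $|\theta|\le1$. Let $u(\sigma_0)\ne0$, $n\in\mathbb N$, $\Lambda>0$, and
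$$\bar F=F(\sigma_0,\beta^0)+\tfrac n2(\|h\|^2+\Lambda)\delta^2.$$
Suppose that, whenever $|\theta|\le1$ and $F(\sigma,\beta^\theta)\le\bar F$, the function $F(\sigma,\cdot)$ has a slope $p$ at $\beta^\theta$ in the direction $h$ with $|p|\le\Lambda/2$. Then there are $\sigma\in\mathcal S$ and $|\theta|\le1$ such that
$$F(\sigma,\beta^\theta)\le\bar F,\qquad N(u(\sigma))\ge\frac{2^nN(u(\sigma_0))}{(1+\|\beta^0\|)\,M(\beta^\theta)}.\tag{18}$$

*Proof.* Start at $(\sigma_0,\theta=0)$ and repeat the following step $n$ times. Follow the trajectory given by (P2) up to the time provided by Lemma 3. Then replace $\theta$ by $\theta\pm\delta'$, with the sign chosen so that $\pm(p+\Lambda\theta)\le0$.

Each step at least doubles $N(T_{\beta^\theta}u)$. It increases $F(\sigma,\beta^\theta)+\frac\Lambda2\theta^2$ by at most $\frac12(\|h\|^2+\Lambda)\delta^2$. So $F\le\bar F$ throughout, and the slope bound remains available.

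If $|\theta|>\frac12$, then $p+\Lambda\theta$ has the sign of $\theta$, and the jump is directed toward $0$. Thus $|\theta|\le1$ throughout. The bounds on $T_{\beta^0}^{-1}$ and $T_{\beta^\theta}$ in the norm $N$ now give (18). ∎

**Lemma 7** *[The sharp obstruction.]* Assume (P1), and assume (P2) at every smooth $\beta$. Then there is a sequence of states along which $\|u\|\to\infty$ and, for each fixed $\beta$, $F(\sigma,\beta)=O(\ln\ln\|u\|)$. Moreover, if
$$F(\sigma,\beta)\ge c\ln\ln\|u(\sigma)\|\quad\text{for all }\beta\in H\text{ whenever }\|u(\sigma)\|\text{ is large},\tag{19}$$
then $c\le c_*$.

*Proof.* Fix $\nu\in(0,1)$. Norms of the profiles $v$ and $b$ below are taken in $L^2(0,\infty)$.

*Part A: A short path through increasingly unstable plants.* Let
$$E(\xi)=\int_\xi^\infty\frac{e^{-x}}x\,dx=\int_0^1\frac{e^{-\xi/s}}s\,ds.$$
Then
$$\int_0^\infty E^2\,d\xi=\int_0^1\!\!\int_0^1\frac{ds\,ds'}{s+s'}=2\ln2,$$
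which is the integral that appeared in (11).

Zero-mean functions in $C_c^\infty(0,\infty)$ are dense in $L^2(0,\infty)$. We can therefore choose such a function $v$ with
$$\int_0^\infty vE\,d\xi=1,\qquad\|v\|^2\le\frac1{2\ln2}+\nu.$$
Put $b(x)=x^{-1}\int_0^xv$. Then $b\in C_c^\infty(0,\infty)$, $(xb)'=v$, and $\int_0^\infty be^{-x}dx=1$.

For large integers $j$, the function $\beta_j(x)=j^2b(j^2x)$ is supported in $(0,1)$. It satisfies the hypothesis of Lemma 3 with $a=j^2$. The corresponding direction $h_j$ is smooth, and
$$\|\beta_j\|=j\|b\|,\qquad\|h_j\|\le\frac{\|\beta_j\|}a=\frac{\|b\|}j.$$
Since $\partial_a[a\,b(ax)]=v(ax)$ has norm $\|v\|/\sqrt a$, we have $\|\beta_{j+1}-\beta_j\|\le2\|v\|$. With $d=2\|v\|+\nu$, it follows that for large $j$
$$\|\beta_{j+1}-(\beta_j+\theta h_j)\|\le d\qquad(|\theta|\le1).\tag{20}$$

*Part B: A sequence of states.* Fix $\sigma_*$ with $N_*=N(u(\sigma_*))>0$, and set
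$$C_1=\sqrt{2F(\sigma_*,0)}+\|b\|+d+2,\qquad\Lambda=2\|b\|(C_1+2).$$
Take $j_0$ large and $\sigma_{j_0}=\sigma_*$. We construct states $\sigma_j$, $j\ge j_0$, such that $z_j=2F(\sigma_j,\beta_j)$ satisfies
$$\sqrt{z_j}\le C_1j,\qquad N(u(\sigma_j))\ge N_*.\tag{21}$$
For $j=j_0$, this follows from Lemma 4.

Given $\sigma_j$, apply Lemma 6 with $\beta^0=\beta_j$ and $n=\lfloor e^{(2-\nu)j^2}\rfloor$. Here $n\delta^2\le900j^8e^{-\nu j^2}$, so $2\bar F\le z_j+2$ when $j_0$ is large. By Lemma 4, the relevant slopes are at most $\|h_j\|\sqrt{z_j+2}\le\Lambda/2$. By Lemma 1(a), the denominator in (18) is $e^{O(j^2)}$.

We obtain a state $\sigma_{j+1}$ and a coefficient $\beta_j'=\beta_j+\theta h_j$ with
$$2F(\sigma_{j+1},\beta_j')\le z_j+2,\qquad N(u(\sigma_{j+1}))\ge\max\Big\{N_*,\ \exp\big(e^{2(1-\nu)j^2}\big)\Big\}.\tag{22}$$
Lemma 4 and (20) give $\sqrt{z_{j+1}}\le\sqrt{z_j+2}+d\le C_1(j+1)$. This closes the induction.

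For fixed $\beta$, Lemma 4 also gives $F(\sigma_{j+1},\beta)=O(j^2)$. Together with (22), this proves the first claim.

*Part C: The constant.* Assume (19) with $c>0$. By (22), for large $j$,
$$2F(\sigma_{j+1},\cdot)\ge m_j:=4c(1-\nu)j^2.$$
In particular, $x_j=\sqrt{z_j+2-m_j}$ is real. Apply Lemma 4 to $F(\sigma_{j+1},\cdot)$ once more, now with the lower bound $m_j/2$. Using (20) and (22), we get
$$\sqrt{z_{j+1}-m_j}\le x_j+d.$$
Consequently,
$$x_{j+1}^2\le x_j^2+2dx_j+d^2+2-8c(1-\nu)j.$$

By (21), $\bar x=\limsup x_j/j$ is finite. Sum the last inequality over $j<J$, divide by $J^2$, and take the upper limit:
$$\bar x^2\le d\bar x-4c(1-\nu).$$
Hence $c(1-\nu)\le d^2/16$. As $\nu\to0$, we have $\limsup d^2\le2/\ln2$. Therefore $c\le1/(8\ln2)$. ∎

*Proof of Theorem 2.* Apply Lemma 7 to $F=\gamma V$. Its first claim gives (17). If the left side of (16) exceeds $c$, then (19) holds because $F\ge\gamma V_a$. So $c\le c_*$. ∎

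## 8 Drifting Coefficients and Bounded Coefficients

For a constant coefficient, Theorem 2 limits what a Lyapunov functional can certify. It does not assert that trajectories reach the certified bound. When the coefficient drifts, the same constant limits the trajectories themselves.

A *drift* is a random, piecewise constant coefficient generated by a finite decision tree. At each node, the coefficient is either held for a prescribed time or changed by a zero-mean increment that takes finitely many values in $H$. The coefficient is thus a martingale. We write $t_f$ and $\beta_f$ for the time and the coefficient when a leaf is reached.

Fix $u_0$. A *causal controller* assigns an input in $L^2_{\rm loc}$ to each right-continuous, piecewise constant coefficient path. The input on $[0,t)$ must depend only on the path on $[0,t)$. This class contains every deterministic well-posed feedback, including those that measure $\beta(t)$ exactly.

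**Theorem 3** *[Minimax growth under martingale drift.]* Let $u_0\ne0$ and $\kappa>0$. For a causal controller, define
$$\mathcal J_\kappa=\sup\ \mathbb E\Big[\ln\ln\big(e+\|u(t_f)\|\big)-\kappa\|\beta_f\|^2\Big],$$
where the supremum is over all drifts that start from $\beta=0$.

(i) If $\kappa>4\ln2$, the controller (14) with $c=1/(2\kappa)$ has $\mathcal J_\kappa<\infty$. It does not measure $\beta$.

(ii) If $\kappa<4\ln2$, every causal controller has $\mathcal J_\kappa=\infty$.

*Proof.* (i) The quantity $V-\frac12\|\beta\|^2$ is affine in $\beta$, so a zero-mean jump leaves its expectation unchanged. By (15), it does not increase while $\beta$ is held. Hence
$$\mathbb E\,\phi(\|u(t_f)\|)\le V(0)+\tfrac12\,\mathbb E\|\beta_f\|^2.$$
The difference $\phi(R)-c\ln\ln(e+R)$ is bounded, which gives the claim.

(ii) Suppose that $\mathcal J_\kappa<\infty$. Let $\mathcal S$ be the set of finite coefficient histories, and let $u(\sigma)$ be the plant state at the end of the history $\sigma$. Let $\mathcal W(\sigma,\beta)$ be the same supremum as in $\mathcal J_\kappa$, taken over drifts that continue $\sigma$ and start from $\beta$. Three facts follow from the definition.

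- Stopping at once gives $\mathcal W(\sigma,\beta)\ge\ln\ln(e+\|u(\sigma)\|)-\kappa\|\beta\|^2$.
- Two drifts can be joined by an initial zero-mean jump, so $\mathcal W(\sigma,\cdot)$ is concave.
- Extending $\sigma$ by holding the coefficient at $\beta$ cannot increase $\mathcal W(\cdot,\beta)$.

A concave function with values in $(-\infty,\infty]$ that is finite at one point is finite everywhere. Induction on the number of pieces of $\sigma$ therefore shows that $\mathcal W$ is finite.

The function $F=\mathcal W/(2\kappa)+\frac12\|\beta\|^2$ is nonnegative. It satisfies (P1), (P2) at every $\beta$, and (19) with $c=1/(2\kappa)$. Lemma 7 gives $\kappa\ge4\ln2$. ∎

We finally return to the setting of [1], with $\Theta_B=\{\beta:\|\beta\|_\infty\le B\}$.

**Theorem 4** *[The logarithm and the small gain are necessary under projection.]* There are absolute constants $B_0$ and $C$ such that the following hold for $B\ge B_0$.

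(i) Every Lyapunov design for $\Theta_B$ whose estimate takes values in $\Theta_B$ satisfies
$$\liminf_{\|u(\sigma)\|\to\infty}\frac{\gamma V_a(\sigma)}{\ln\|u(\sigma)\|}\le CB^5e^{-2B}.$$

(ii) For $\gamma\le e^{-2B-1}$, the controller (5) is such a design, and its functional satisfies $V_a/\ln\|u\|\to1$ as $\|u\|\to\infty$.

*Proof.* (i) Take $a=B-2$ and the constant coefficient $\beta^0=a/(1-e^{-a})\le a+1$. Then $0\le h\le1$, and $\beta^\theta\in\Theta_B$ for $|\theta|\le1$.

The function $F=\gamma V$ has the slope $p=\langle\beta^\theta-\hat\beta,h\rangle$, and $|p|\le2B$. Lemma 6 therefore applies with $\Lambda=4B$, for every $n$. It produces states with
$$\gamma V_a\le\tfrac n2(1+4B)\delta^2+O(1),\qquad\ln\|u\|\ge n\ln2-O(1)$$
as $n\to\infty$. Since $\delta^2\le CB^4e^{-2B}$, the claim follows.

(ii) Existence of solutions is shown in the Appendix. By Lemma 2 and the standard projection inequality,
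$$2(1+Q)\dot V\le-y^2-Q+|\langle\nabla_\vartheta Q,\hat\beta_t\rangle|.$$
Also, $\|\hat\beta_t\|\le\gamma|y|M\sqrt{eQ}/(1+Q)$. By Lemma 1(b), the last term above is at most
$$2e\gamma M^2|y|\sqrt Q\le e\gamma M^2(y^2+Q).$$
Since $M\le e^B$, we get $\dot V\le0$ for $\gamma\le e^{-2B-1}$. Finally, $Q$ is comparable to $\|u\|^2$ uniformly over $\Theta_B$. ∎

Part (i) makes no assumption on how the gain is computed. More accurate neural operators, including accurate approximations of the kernel's time derivative, cannot remove these two restrictions.

## 9 Conclusion

For the benchmark hyperbolic PDE, Lyapunov adaptive control is possible with no bound on the coefficient and no projection. The best guaranteed growth of $\gamma V_a$ is then $\ln\ln\|u\|$, with critical constant $1/(8\ln2)$. The same threshold holds for all deterministic causal controllers under martingale drift. With a large known bound enforced on the estimate, the logarithmic functional and an exponentially small gain are necessary.

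We have not determined whether the endpoint $c=c_*$ is attained, nor the exact power of $B$ in Theorem 4. The controller (14) uses exact kernels and solves a strongly concave maximization online. It is built to reach the limit, and its efficient approximation is not studied here.

## Appendix: Well-Posedness of the Closed Loop

Consider feedback of the form $U=\alpha(u,\hat\beta)$ and $\hat\beta_t=y\,\tau(u,\hat\beta)$, where $\alpha$ and $\tau$ are Lipschitz on bounded sets.

On $[0,1]$, the trace $y=T_\beta u_0$ does not depend on the input. By (3) and (4), two solutions of (1) with the same initial state and inputs $U_1,U_2$ satisfy
$$\|u_1(t)-u_2(t)\|\le\sqrt t\,\sup_{[0,t]}|U_1-U_2|,\qquad t\le1.$$

Given $(u,\hat\beta)\in C([0,t_0];H\times H)$, form a new pair. Its first component is the solution of (1) with input $\alpha(u,\hat\beta)$. Its second component is $\hat\beta_0+\int_0^ty\,\tau(u,\hat\beta)\,ds$.

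We have $\|y\|_{L^1(0,t_0)}\le\sqrt{t_0}\,M(\beta)\|u_0\|$. So, for small $t_0$, this map is a contraction of the closed unit ball centered at the pair formed by the zero-input solution and $\hat\beta_0$. The time $t_0$ depends only on bounds for $\|\beta\|$, $\|u_0\|$ and $\|\hat\beta_0\|$. Hence a unique solution exists for as long as it stays bounded.

For (5), replace the integral by the pointwise solution of $\dot z={\rm Proj}(f,z)$ with $f=y\tau$. This is a monotone differential inclusion on $[-B,B]$. Two solutions with the same initial value satisfy $|z_1(t)-z_2(t)|\le\int_0^t|f_1-f_2|\,ds$, so the same contraction argument applies.
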